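\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts,mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE \bf Exact Kalman Filters on Lie Groups:\\ Data-Independent Errors and Hessian Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The error of a Kalman filter is independent of the measurements: every posterior is a translate of a density known in advance.
We determine the connected Lie groups on which this can hold for some choice of noise.
Assume a positive $C^1$ prior with no translation symmetry, and a sensor with a positive $C^1$ likelihood that is blind to no nontrivial subgroup.
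Then the possible groups are exactly the Hessian groups, which act simply transitively by affine maps on a convex domain and preserve a Hessian metric.
On each of them we construct matched process and measurement noises, as concentrated as desired, for which the steady-state Bayes filter is a weighted average in suitable coordinates.
This recursion forgets any initial guess exponentially fast.
The examples include a four-dimensional unimodular group with no flat left-invariant metric.
We also measure the obstruction on the other groups.
For a direct observation of the state, with smooth prior and noise profiles of small width $\sigma$, the mean $L^1$ distance from the posterior to the translates of any one density is at least a constant times $\sigma^2$, unless the Lie algebra is Hessian.
This order is attained, and the bound applies to $SO(3)$, $SE(3)$ and $SE_2(3)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

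A Bayesian filter alternates between two operations.
It pushes the distribution of the state through the noisy dynamics, and it multiplies the result by the likelihood of a new measurement.
For a Gaussian random walk in Euclidean space,
\begin{equation}
x_k=x_{k-1}+w_k,\qquad z_k=x_k+r_k,
\end{equation}
both operations are carried out exactly by the Kalman recursion, whose steady-state form is
\begin{equation}\label{eq:kalman}
\mu_k=\mu_{k-1}+K(z_k-\mu_{k-1}).
\end{equation}
The measurements move the posterior and leave its shape unchanged.
Hence the error $x_k-\mu_k$ is independent of the data, the covariance can be computed offline, and one point of the state space summarizes the whole past.
This paper asks which Lie groups admit such a filter when the noise distributions may be chosen freely.

Filters on Lie groups imitate (\ref{eq:kalman}) in several ways.
Invariant filters \cite{BB15,BB17} have an error equation that does not involve the trajectory, but they do not in general compute the posterior.
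Concentrated Gaussians are fused by expansions in exponential coordinates \cite{WMC11}.
Ye and Chirikjian \cite{YC24}, building on \cite{YJC23}, derive propagation equations for the group-theoretic mean and covariance.
They also correct the Kalman update by terms involving the Lie bracket, and their corrected covariance depends on the measurement.
This dependence is our starting point.
It could be caused by the choice of Gaussians and exponential coordinates, or it could be forced by the group.
Conjugate families such as that of \cite{WGZ26} do not settle the matter, since their shape changes with the data and their propagation step is approximate.
The negative result of \cite{KSY24} concerns estimation algebras for Brownian noise, chiefly on closed manifolds, and says nothing about other noise laws.

Exact non-Gaussian filters are known on particular state spaces.
Bather \cite{Bather} studied scalar chains whose posterior depends on one real statistic.
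The gamma--beta filter \cite{SM86} lives on the positive half-line, and the Wishart--beta filter \cite{Uhlig,WC14} on positive definite matrices.
These are the closest predecessors of our construction.
In the static setting, Ferguson \cite{Ferguson} found the location families on the line that are one-parameter exponential families.
Exponential families with a group action are studied in \cite{BBJJ} and, more recently, in \cite{KMTKB}.
The geometry that turns out to govern the general problem is that of homogeneous Hessian domains, developed by Shima \cite{Shima} and Ishi \cite{Ishi} for other purposes.
To our knowledge, its equivalence with exact filtering is new, and so is the small-noise lower bound.

\textit{Contributions}:
i) Under the regularity and nondegeneracy conditions of Definition~\ref{def:prior}, a posterior shape that does not depend on the data forces the group to be Hessian.
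Sensors that see only part of the state are also treated.
On $SO(3)$ they must be uninformative, and on $SE(3)$ they can see only the position of one body point.
ii) On every Hessian group we construct matched noises for which propagation and fusion are both exact, and we prove global exponential forgetting for the resulting filter.
iii) For a direct observation with smooth profiles of width $\sigma$, the smallest possible dependence of the posterior shape on the data has order $\sigma^2$ if the Lie algebra is not Hessian.
If it is Hessian, the dependence can be made exponentially small.

\section{Background}\label{sec:back}

Throughout, $G$ is a connected Lie group of dimension $N$, with identity $e$ and Lie algebra $\mathcal G\cong\R^N$.
It need not be unimodular.
Densities are taken with respect to a left Haar measure $dg$, and
\[
p_\mu(g)\doteq p(\mu^{-1}g)
\]
is the density of $\mu g$ when $g$ has density $p$.
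The basic model is
\begin{equation}\label{eq:model}
g_k=g_{k-1}w_k,\qquad z_k=g_kr_k,
\end{equation}
where $g_0$, the $w_k$ and the $r_k$ are independent, $w_k$ has density $\nu$, and $r_k$ has density $\rho$.
One choice of $\nu$ comes from sampling the stochastic differential equation (SDE) of \cite{YC24},
\begin{equation}\label{eq:sde}
(g^{-1}dg)^\vee=\boldsymbol h\,dt+H\,d\boldsymbol W,
\end{equation}
with constant $\boldsymbol h$ and constant invertible $H$.
Our necessary conditions allow more general observations than (\ref{eq:model}).

\begin{definition}\label{def:prior}
A \emph{prior} is a positive $C^1$ density $p$ such that $p_\mu\ne p$ for $\mu\neq e$.
A \emph{sensor} is a positive $C^1$ function $\ell(z|g)$ on $Z\times G$, where $Z$ is a connected manifold, which is a probability density in $z$ with respect to a fixed measure.
The sensor is \emph{blind} to $h\in G$ if $\ell(\cdot|gh)=\ell(\cdot|g)$ for all $g$.
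It is \emph{complete} if it is blind only to $e$.
\end{definition}

\noindent Any positive $C^1$ density with a unique maximum is a prior.
The observation in (\ref{eq:model}) has likelihood $\rho(g^{-1}z)$, which is a complete sensor exactly when $\rho$ is a prior.
The combined gravity and magnetic sensor in \cite{YC24} is also complete.
The condition $p_\mu\ne p$ excludes cases such as the uniform distribution on a compact group, which carries no estimate to update.

\begin{definition}\label{def:exact}
A prior $p$ and a sensor $\ell$ have an \emph{exact Kalman update} if there are a density $q$ and a map $U:G\times Z\to G$ such that, as functions of $g$,
\begin{equation}\label{eq:update}
p_\mu(g)\,\ell(z|g)\propto q_{U(\mu,z)}(g)\quad\text{for all }\mu,z.
\end{equation}
The model (\ref{eq:model}) has an \emph{exact Kalman filter} if $\rho(g^{-1}z)$ is a complete sensor and (\ref{eq:update}) holds for a prior $p$ and a density $q$ with $q*\nu=p$.
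\end{definition}

\noindent Here $q*\nu$ is the density of the product of independent elements with densities $q$ and $\nu$.
No regularity is required of $U$.
If an exact Kalman filter starts from $q_{\mu_0}$, its posterior at time $k$ is $q_{\mu_k}$, where $\mu_k=U(\mu_{k-1},z_k)$.
The error $\mu_k^{-1}g_k$ then has density $q$ and is independent of $z_1,\dots,z_k$.

\begin{definition}\label{def:hess}
A Lie group is \emph{Hessian} if it acts smoothly and simply transitively by affine maps on an open convex set $\Omega$, and there is a smooth $\psi:\Omega\to\R$ with $\nabla^2\psi\succ0$ such that $\psi(g\cdot x)-\psi(x)$ is affine in $x$ for every $g$.
A Lie algebra is \emph{Hessian} if it has an inner product and a bilinear product $(X,Y)\mapsto L_XY$ such that
\begin{equation}\label{eq:alg}
\begin{gathered}
L_XY-L_YX=[X,Y],\qquad [L_X,L_Y]=L_{[X,Y]},\\
\langle L_XY,W\rangle+\langle Y,L_XW\rangle\ \text{is symmetric in }X,Y.
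\end{gathered}
\end{equation}
\end{definition}

\noindent A Hessian group acts transitively by isometries of the metric $\nabla^2\psi$, so this metric is complete.
We use two published results.
\begin{itemize}
\item[(S)] (Shima \cite{Shima}) Let a connected manifold carry a flat torsion-free connection and a Riemannian metric that is locally a Hessian in affine coordinates.
If a Lie group acts transitively and preserves both, then the universal cover is affinely isomorphic to a convex domain.
\item[(C)] (Calabi \cite{Calabi}) If $\psi$ is smooth on a domain, $\nabla^2\psi$ is a complete Riemannian metric, and $\det\nabla^2\psi$ is constant, then $\psi$ is a quadratic polynomial.
\end{itemize}
Conditions (\ref{eq:alg}) say that $\nabla_XY=L_XY$ is a left-invariant flat torsion-free connection, and that the covariant derivative of the metric is totally symmetric.
The latter is equivalent to the metric being locally a Hessian.
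By (S), therefore, $G$ is Hessian if and only if it is simply connected and $\mathcal G$ is Hessian.

A Hessian group has no nontrivial compact subgroup, because such a subgroup would fix the barycenter of one of its orbits in $\Omega$.
The universal covers of $SO(3)$, $SE(3)$ and $SE_2(3)$ contain $SU(2)$, so their Lie algebras are not Hessian.

The main result is the following classification.

\begin{theorem}\label{thm:main}
For a connected Lie group $G$, the following are equivalent:
\begin{itemize}
\item[i)] some prior and some complete sensor on $G$ have an exact Kalman update;
\item[ii)] the model (\ref{eq:model}) has an exact Kalman filter for some noise densities $\nu$ and $\rho$;
\item[iii)] $G$ is Hessian.
\end{itemize}
In ii), the laws $\nu$, $\rho$ and $q$ can be taken arbitrarily close, in the weak topology, to the point mass at $e$.
\begin{proof}
By definition, ii) implies i).
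Theorem~\ref{thm:structure} below shows that i) implies iii).
Theorem~\ref{thm:filter} shows that iii) implies ii) and gives the last statement.
\end{proof}
\end{theorem}

\section{Necessary Conditions for Exact Fusion}\label{sec:nec}

In (\ref{eq:update}), varying $\mu$ already uses all $N$ degrees of freedom of the posterior.
A change of the measurement must therefore have the same effect as some translation of the prior.
The next theorem draws the consequences.

\begin{theorem}\label{thm:structure}
Suppose that a prior $p$ and a sensor $\ell$ have an exact Kalman update.
Then there are an integer $0\le m\le N$, a smooth map $T:G\to\R^m$ whose image affinely spans $\R^m$, and a closed subgroup $S$ with the following properties.
\begin{itemize}
\item[a)] $T(\mu g)=A(\mu)T(g)+c(\mu)$ for an affine action of $G$ on $\R^m$.
\item[b)] For a fixed $z_0\in Z$ and suitable functions $\theta$ and $b$,
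\begin{equation}\label{eq:sensor}
\ell(z|g)=\ell(z_0|g)\exp\big(\theta(z)\cdot T(g)+b(z)\big).
\end{equation}
The sensor is blind to every $h$ with $T(h)=T(e)$.
\item[c)] The function $\psi(\theta)\doteq\log\int\exp(\theta\cdot T)\,p\,dg$ is finite near $0$.
The group $S$ is Hessian, with potential $\psi$ on the interior $\Omega$ of $\{\psi<\infty\}$.
An element $\mu\in S$ acts with linear part $A(\mu)^{-\top}$.
\end{itemize}
If the sensor is complete, then $S=G$.
\begin{proof}
\emph{Step 1: the space of likelihood ratios.}
Let $\mathcal E$ be the space of continuous functions on $G$ modulo constants, with the topology of locally uniform convergence.
The group acts on it by $(\mu f)(g)=f(\mu^{-1}g)$.
By (\ref{eq:update}), $q$ is positive and $C^1$.
Write $f_p,f_q,f_z$ for the classes of $\log p$, $\log q$ and $\log\ell(z|\cdot)$, so that
\begin{equation}\label{eq:log}
\mu f_p+f_z=U(\mu,z)f_q .
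\end{equation}
Two densities with the same class are equal.
Hence $f_p$ has trivial stabilizer.
Let $K$ be the stabilizer of $f_q$, a closed subgroup.

For $X\in\mathcal G$ and a $C^1$ function $f$, put $Xf=\frac{d}{d\tau}\exp(\tau X)f|_{\tau=0}$.
If $Xf=0$, then $\exp(\tau X)f$ is constant in $\tau$.
It follows that
\[
\mathcal T\doteq\{Xf_p:X\in\mathcal G\}
\]
has dimension $N$, and that the continuous injection $\beta:G/K\to\mathcal E$, $\mu K\mapsto\mu f_q$, has injective differential.
Near any point of $G/K$, finitely many evaluations $f\mapsto f(g)-f(e)$, composed with $\beta$, thus form a $C^1$ chart.

Regard $U$ as a map into $G/K$, and exhaust $G/K$ by compact sets $C_n$.
The left side of (\ref{eq:log}) is continuous in $(\mu,z)$, so each $U^{-1}(C_n)$ is closed.
By Baire's theorem, the union of their interiors is dense.
On this union $U$ is continuous, since $\beta^{-1}$ is continuous on each $\beta(C_n)$.
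The charts above then show that $U$ is $C^1$ there.

Differentiate (\ref{eq:log}) at a point of this union.
The derivatives in $\mu$ span $\mu\mathcal T$ and lie in the range of $d\beta$, whose dimension is at most $N$.
So that range equals $\mu\mathcal T$, and every derivative $\partial_zf_z$ lies in it.
By continuity, $\mu^{-1}\partial_zf_z\in\mathcal T$ for all $\mu$ and $z$.
Define
\[
V\doteq\bigcap_{\mu\in G}\mu\mathcal T,\qquad m\doteq\dim V\le N.
\]
This space is $G$-invariant.
Since $Z$ is connected, $f_z-f_{z_0}\in V$ for all $z$.

Let the components of $T$ represent a basis of $V$.
Then $1,T_1,\dots,T_m$ are linearly independent, and invariance gives a).
The affine action is continuous, hence smooth, and $T$ is one of its orbit maps.
We also obtain (\ref{eq:sensor}).
If $T(h)=T(e)$, then $T(gh)=T(g)$ by a).
The densities $\ell(\cdot|gh)$ and $\ell(\cdot|g)$ are then proportional, hence equal.
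This proves b).

\emph{Step 2: small tilts are translations.}
For $v\in V$, the equation $X_v(\mu)f_p=\mu^{-1}v$ defines an element $X_v(\mu)\in\mathcal G$ that is linear in $v$ and smooth in $\mu$.
For small $v$, the solution of
\[
\mu^{-1}\dot\mu=X_v(\mu),\qquad\mu(0)=e,
\]
exists up to time $1$.
Along it the derivative of $\mu f_p$ is $v$.
Therefore
\begin{equation}\label{eq:tilt}
\mu(1)f_p=f_p+v.
\end{equation}
In particular, $\psi$ is finite near $0$.

\emph{Step 3: the convex domain.}
The set $\Omega$ is convex by H\"older's inequality.
On it $\psi$ is smooth, and $\nabla^2\psi(\theta)$ is the covariance of $T$ under $p^\theta\doteq\exp(\theta\cdot T-\psi(\theta))\,p$.
This covariance is positive definite.

Let $S\doteq\{\mu:\mu f_p-f_p\in V\}$, which is a closed subgroup.
For $\mu\in S$, write $p_\mu=p^{\theta_\mu}$.
By a), translating $\exp(\theta\cdot T)\,p$ by $\mu$ gives
\[
\exp\big((\mu\star\theta)\cdot T-\psi(\theta_\mu)-\theta\cdot A(\mu)^{-1}c(\mu)\big)\,p,
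\]
where $\mu\star\theta\doteq\theta_\mu+A(\mu)^{-\top}\theta$.
Translation preserves integrals.
Hence $\star$ is an affine action of $S$ on $\Omega$, the difference $\psi(\mu\star\theta)-\psi(\theta)$ is affine, and
\begin{equation}\label{eq:equiv}
(p^\theta)_\mu=p^{\mu\star\theta}.
\end{equation}

The action is isometric for the metric $\nabla^2\psi$.
By (\ref{eq:tilt}), the orbit of $0$ contains a ball about $0$.
It then contains the ball of the same radius about each of its points, so it is open and closed, and equals $\Omega$.
The stabilizer of $0$ is that of $p$, which is trivial.
This proves c), and shows that $\dim S=m$.

If the sensor is complete, b) shows that $T(e)$ has trivial stabilizer in $G$.
Its orbit in $\R^m$ then has dimension $N$, so $m=N$.
Since $G$ is connected, $S=G$.
\end{proof}
\end{theorem}

\noindent\textit{Remark}: For a complete sensor, the posterior depends on $(\mu,z)$ only through $\theta_\mu+\theta(z)$.
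Every exact Kalman update is thus an addition in the coordinate $\mu\mapsto\theta_\mu$.

On the motion groups, and under Brownian noise, only Gaussian structures survive.

\begin{corollary}\label{cor:gauss}
In Theorem~\ref{thm:structure}, assume in addition that either
\begin{itemize}
\item[i)] $G$ has no nontrivial continuous homomorphism to $\R$, or
\item[ii)] $p$ is the density, at a positive time, of a solution of (\ref{eq:sde}) with constant $\boldsymbol h$ and constant invertible $H$.
\end{itemize}
Then $T$ is Gaussian under $p$, and every compact subgroup of $G$ has a conjugate to which the sensor is blind.
If the sensor is complete, $G$ has a flat left-invariant Riemannian metric.
\begin{proof}
We may assume $m\ge1$.
We first show that the homomorphism $\chi\doteq\log\det A$ vanishes.
In case i) this is immediate.

In case ii), $p$ is the law of $g'w_1w_2$, where $g'$ is the initial value and $w_1,w_2$ are the increments over the two halves of the time interval.
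These three elements are independent.
By c), $|T(g'w_1w_2)|$ has a finite exponential moment of some positive order.
By Fubini's theorem and a), so does $|T(w_1y)|$ for almost every value $y$ of $w_2$.
Since $w_2$ has full support, we can choose such values $y_0,\dots,y_m$ with the $T(y_i)$ affinely independent.
The identities
\[
T(w_1y_i)-T(w_1y_0)=A(w_1)\big(T(y_i)-T(y_0)\big)
\]
show that $\|A(w_1)\|$ has a finite exponential moment.
But $\|A(w_1)\|\ge\exp(\chi(w_1)/m)$.
If $\chi\ne0$, then $\chi(w_1)$ is a nondegenerate Gaussian, and the right side has no finite exponential moment.
Hence $\chi=0$.

Now $S$ acts transitively on $\Omega$, preserving both volume and the metric $\nabla^2\psi$.
So $\det\nabla^2\psi$ is constant.
By (C), $\psi$ is quadratic.
Thus $T$ is Gaussian, $\Omega=\R^m$, and the metric is flat.
When $S=G$, this gives the last assertion.

By (\ref{eq:equiv}), the mean map $\nabla\psi$ intertwines $\star$ with the action in a).
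It is a bijection of $\R^m$, so that action is transitive and $T$ is onto.
A compact subgroup $K_0$ fixes the barycenter of one of its orbits, which we may write as $T(y)$.
Then $y^{-1}K_0y$ fixes $T(e)$, and b) applies.
\end{proof}
\end{corollary}

\noindent\textit{Remark}: Case i) covers $SO(n)$, $SE(n)$ and $SE_2(3)$ for $n\ge2$.
On $SO(3)$, a sensor with an exact Kalman update carries no information at all.
On $SE(3)$, the conjugates of $SO(3)$ are the groups of rotations about body points.
The law of the measurement can therefore depend only on the position of one such point.

\section{Propagation and Fusion on Hessian Groups}\label{sec:filter}

In this section $G$ is Hessian, with domain $\Omega$ and potential $\psi$.
Section~A introduces the densities that replace Gaussians.
Sections~B and~C give the propagation and fusion steps, and Section~D proves convergence.

\subsection{Densities and Dual Coordinates}

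Fix $o\in\Omega$.
We use two global coordinates on $G$,
\[
\bar g\doteq g\cdot o,\qquad\eta(g)\doteq\nabla\psi(\bar g),
\]
and the Bregman divergence
\[
B(x,y)\doteq\psi(x)-\psi(y)-\nabla\psi(y)\cdot(x-y).
\]
Write $|v|_x^2=v^\top\nabla^2\psi(x)v$.
Let $d$ be the corresponding distance on $\Omega$, or equivalently the left-invariant distance on $G$.

\begin{lemma}\label{lem:B}
The following statements hold.
\begin{itemize}
\item[a)] $B(\mu\cdot x,\mu\cdot y)=B(x,y)$, and $\eta(\mu g)$ is an affine function of $\eta(g)$ for each $\mu$.
\item[b)] $\eta$ is a diffeomorphism from $G$ onto an open convex set.
\item[c)] There is $t_0\ge0$ such that, for $t>t_0$,
\begin{equation}\label{eq:dens}
\begin{aligned}
p^t(g)&\propto\exp\big(-tB(o,\bar g)\big),\\
\rho^t(g)&\propto\exp\big(-tB(\bar g,o)\big)
\end{aligned}
\end{equation}
define priors. Both converge weakly to the point mass at $e$ as $t\to\infty$.
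\end{itemize}
\begin{proof}
See the Appendix.
\end{proof}
\end{lemma}

Fix $t,s>t_0$ and define the gain
\[
\kappa\doteq s/(t+s).
\]
We need the two centroid identities of a Bregman divergence (see \cite{BMDG} for the first), both of which follow by expanding its definition.
If $x=(1-\kappa)x_1+\kappa x_2$, then for all $y$,
\begin{multline}\label{eq:id1}
tB(x_1,y)+sB(x_2,y)\\=(t+s)B(x,y)+tB(x_1,x)+sB(x_2,x).
\end{multline}
If $\nabla\psi(y)=(1-\kappa)\nabla\psi(y_1)+\kappa\nabla\psi(y_2)$, then for all $x$,
\begin{multline}\label{eq:id2}
tB(x,y_1)+sB(x,y_2)\\=(t+s)B(x,y)+tB(y,y_1)+sB(y,y_2).
\end{multline}
The first identity will give fusion and the second will give propagation.

\subsection{Propagation}

We need a noise that widens $p^{t+s}$ to $p^t$ by multiplication in $G$.
The construction is a group version of thinning for convolution-closed families \cite{Joe}.
On the positive half-line it reduces to the independence of the sum and the ratio of two gamma variables.

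\begin{theorem}\label{thm:prop}
Let $u\sim p^t$ and $v\sim p^s$ be independent, and define $g$ and $w$ by
\begin{equation}\label{eq:noise}
\eta(g)=(1-\kappa)\eta(u)+\kappa\eta(v),\qquad w=g^{-1}u.
\end{equation}
Then $g$ and $w$ are independent, $g\sim p^{t+s}$, and $w$ has a density $\nu^{t,s}$.
Consequently,
\begin{equation}\label{eq:conv}
p^{t+s}*\nu^{t,s}=p^t .
\end{equation}
\begin{proof}
By Lemma~\ref{lem:B}b), $g$ is well defined.
The map $(u,v)\mapsto(g,w)$ is a diffeomorphism onto an open set, with inverse given by $u=gw$ and $\kappa\eta(v)=\eta(g)-(1-\kappa)\eta(u)$.
By Lemma~\ref{lem:B}a), it sends $(\mu u,\mu v)$ to $(\mu g,w)$.
Its image is therefore $G\times W$ for an open set $W$.
Since $du\,dv$ and $dg\,dw$ are invariant under these actions, the Jacobian depends only on $w$:
\[
du\,dv=j(w)\,dg\,dw.
\]
By (\ref{eq:id2}) with $x=o$,
\[
p^t(u)p^s(v)\propto p^{t+s}(g)\exp\big(-tB(\bar g,\bar u)-sB(\bar g,\bar v)\big).
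\]
The last factor is unchanged when $(u,v)$ is replaced by $(\mu u,\mu v)$, so it too depends only on $w$.
The joint density of $(g,w)$ is thus $p^{t+s}(g)$ times a function of $w$.
Finally, $gw=u$ has density $p^t$.
\end{proof}
\end{theorem}

\subsection{Bayesian Fusion}

The update is linear in the coordinate $\bar\mu$, as is familiar for conjugate exponential families \cite{DY}.

\begin{theorem}\label{thm:filter}
The model (\ref{eq:model}) with $\nu=\nu^{t,s}$ and $\rho=\rho^s$ has an exact Kalman filter.
If $g_0\sim p^{t+s}_{\mu_0}$, then the conditional density of $g_k$ given $z_1,\dots,z_k$ is $p^{t+s}_{\mu_k}$, where
\begin{equation}\label{eq:filter}
\bar\mu_k=\bar\mu_{k-1}+\kappa\,(\bar z_k-\bar\mu_{k-1}).
\end{equation}
As $t,s\to\infty$, the laws $\nu^{t,s}$, $\rho^s$ and $p^{t+s}$ converge weakly to the point mass at $e$.
\begin{proof}
The recursion stays in $\Omega$ by convexity.
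Suppose that the posterior at time $k-1$ is $p^{t+s}_{\mu_{k-1}}$.
By (\ref{eq:conv}) and the invariance of $B$, the predicted density and the likelihood are
\begin{align*}
p^t_{\mu_{k-1}}(g)&\propto\exp\big(-tB(\bar\mu_{k-1},\bar g)\big),\\
\rho^s(g^{-1}z_k)&\propto\exp\big(-sB(\bar z_k,\bar g)\big).
\end{align*}
By (\ref{eq:id1}), their product is proportional to $\exp(-(t+s)B(\bar\mu_k,\bar g))$, that is, to $p^{t+s}_{\mu_k}(g)$.
This holds for all values of $\mu_{k-1}$ and $z_k$.
Since $p^t$ and $\rho^s$ are priors, Definition~\ref{def:exact} is satisfied.

For $\rho^s$ and $p^{t+s}$, the last statement is Lemma~\ref{lem:B}c).
In (\ref{eq:noise}), $u$ and $v$ tend to $e$ in probability, and hence so do $g$ and $w$.
\end{proof}
\end{theorem}

\noindent\textit{Remark}: Suppose that $p^{t+s}$ has a group-theoretic mean $m_*$ and covariance $\Sigma_*$ in the sense of \cite{YC24}.
Then the posterior has mean $\mu_km_*$ and covariance $\Sigma_*$ at every step, with no correction term.
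The two noises are matched through $B$, $t$ and $s$, and cannot be prescribed separately.
Every gain $\kappa\in(0,1)$ is available.

\subsection{Convergence}

The recursion converges from every initialization, and no smallness of the initial error is needed.

\begin{theorem}\label{thm:conv}
Take the noises of Theorem~\ref{thm:filter} and an arbitrary initial state $g_0$.
Run (\ref{eq:filter}) on the same measurements from arbitrary $\mu_0$ and $\mu_0'$.
Then almost surely
\begin{equation}
d(\mu_k,\mu_k')=\mathcal O\big((1-\kappa)^{k/2}\big),
\end{equation}
and the error $\mu_k^{-1}g_k$ converges in law to $p^{t+s}$.
\begin{proof}
The integral of $\exp(-tB(x,\bar g))$ over $G$ does not depend on $x$.
Moreover, $-B(x,\bar g)$ equals $x\cdot\eta(g)-\psi(x)$ plus a function of $g$.
For $g\sim p^t_\mu$ and small $y$, it follows that
\[
\log\E\exp\big(y\cdot\eta(g)\big)=t\psi(\bar\mu+y/t)-t\psi(\bar\mu).
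\]
The covariance of $\eta(g)$ is therefore $\nabla^2\psi(\bar\mu)/t$.

Introduce a reference trajectory $g_k^*$ driven by the same noises, with an independent initial state $g_0^*\sim p^{t+s}$.
Let $z_k^*$ be its measurements, let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ of them, and let $\mu_k^*$ be its filter started at $e$.
By Theorem~\ref{thm:filter}, $g_k^*$ has density $p^t_{\mu^*_{k-1}}$ given $\mathcal F_{k-1}$, and density $p^{t+s}_{\mu^*_k}$ given $\mathcal F_k$.
The law of total covariance, applied to $\eta(g_k^*)$, gives
\[
\frac{\E\big[\nabla^2\psi(\bar\mu^*_k)\,\big|\,\mathcal F_{k-1}\big]}{t+s}\preceq\frac{\nabla^2\psi(\bar\mu^*_{k-1})}{t}.
\]
Thus $Y_k\doteq(1-\kappa)^k\tr\nabla^2\psi(\bar\mu_k^*)$ is a nonnegative supermartingale, and $\sup_kY_k<\infty$ almost surely.

Let $\lambda_k$ be any other solution of (\ref{eq:filter}) driven by the $z_k^*$.
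Then $\bar\lambda_k-\bar\mu_k^*=(1-\kappa)^k(\bar\lambda_0-o)$, so
\[
|\bar\lambda_k-\bar\mu_k^*|^2_{\bar\mu_k^*}\le(1-\kappa)^k\,Y_k\,\|\bar\lambda_0-o\|^2 .
\]
By invariance, the left side equals $|(\mu_k^*)^{-1}\lambda_k\cdot o-o|_o^2$.
Near $o$, this norm is comparable with $d$.
Hence, almost surely and simultaneously for all $\lambda_0$,
\begin{equation}\label{eq:forget}
d(\lambda_k,\mu_k^*)=\mathcal O\big((1-\kappa)^{k/2}\big).
\end{equation}

Now put $h=g_0(g_0^*)^{-1}$, so that $g_k=hg_k^*$ and $z_k=hz_k^*$.
The action on $\Omega$ is affine, so $h^{-1}\mu_k$ and $h^{-1}\mu_k'$ solve (\ref{eq:filter}) with the $z_k^*$.
The first claim follows from (\ref{eq:forget}).
With $\lambda_k=h^{-1}\mu_k$, we also have
\[
\mu_k^{-1}g_k=\big(\lambda_k^{-1}\mu_k^*\big)\big((\mu_k^*)^{-1}g_k^*\big).
\]
The first factor tends to $e$ almost surely, and the second has density $p^{t+s}$.
\end{proof}
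\end{theorem}

\section{Fusion of Concentrated Distributions}\label{sec:small}

Theorem~\ref{thm:main} leaves open the possibility that well-chosen concentrated distributions have a Kalman update that is accurate to high order.
We now rule this out for direct observations when the Lie algebra is not Hessian.

\begin{definition}
A \emph{profile} is a pair $(\alpha,\varphi)$ of smooth functions on $G$ with the following properties.
The function $\alpha$ is nonnegative with compact support, and $\alpha(e)>0$.
The function $\varphi$ vanishes at $e$, has positive definite Hessian there, and is positive on the rest of the support of $\alpha$.
\end{definition}

\noindent Fix two profiles.
For $\sigma>0$, let $g$ and $z=gr$ have the density and likelihood
\begin{equation}\label{eq:profiles}
\begin{aligned}
p(g)&\propto\alpha_1(g)\exp\big(-\varphi_1(g)/\sigma^2\big),\\
\ell(z|g)&\propto\alpha_2(z^{-1}g)\exp\big(-\varphi_2(z^{-1}g)/\sigma^2\big).
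\end{aligned}
\end{equation}
Smoothly truncated concentrated Gaussians are the case in which each $\varphi_i$ is a quadratic form in $\log g$.
We measure how much the shape of the posterior depends on the data by
\begin{equation}
\Delta(\sigma)\doteq\inf_q\ \E\,\inf_{\mu\in G}\big\|p(\cdot|z)-q_\mu\big\|_{L^1},
\end{equation}
where $q$ ranges over all densities and the expectation is over $z$.

\begin{theorem}\label{thm:gap}
The following statements hold as $\sigma\to0$.
\begin{itemize}
\item[a)] If $\mathcal G$ is not Hessian, then $\liminf\Delta(\sigma)/\sigma^2>0$ for every pair of profiles.
\item[b)] On every group, $\Delta(\sigma)=\mathcal O(\sigma^2)$ for concentrated Gaussians with proportional covariances.
\item[c)] If $\mathcal G$ is Hessian, there are profiles and $c>0$ with $\Delta(\sigma)=\mathcal O(\exp(-c/\sigma^2))$.
\end{itemize}
\begin{proof}
\emph{Step 1: expansion of the posterior.}
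Use exponential coordinates, and normalize $dg$ to agree with Lebesgue measure at $e$.
Let $Q_i$ be the Hessian of $\varphi_i$ at $e$, and let $Q=Q_1+Q_2$.
For $z$ near $e$, the function
\[
g\mapsto\varphi_1(g)+\varphi_2(z^{-1}g)
\]
has a unique minimizer $m(z)$ on the support of the posterior, and $m(z)$ is smooth in $z$.
On that support, the function exceeds its minimum by at least a fixed multiple of the squared distance to $m(z)$.

Let $F(y,x)$ be this excess at $z=\exp y$ and $g=m(z)\exp x$, and put $D(y,x)=F(y,x)-F(0,x)$.
Then $D(0,x)$, $D(y,0)$ and $\partial_xD(y,0)$ vanish.
So the Taylor expansion of $D$ is
\begin{equation}\label{eq:D}
D=D_3+D_4+\mathcal O\big((|x|+|y|)^5\big),
\end{equation}
where $D_3$ has bidegree $(1,2)$ in $(y,x)$, and $D_4$ has terms of bidegrees $(2,2)$ and $(1,3)$.

For $z=\exp(\sigma\zeta)$, define the centered and rescaled posterior
\[
\pi_\zeta(\xi)\doteq\sigma^Np\big(m(z)\exp(\sigma\xi)\,\big|\,z\big).
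\]
The quadratic lower bound justifies Laplace's method.
It shows that $\pi_\zeta$ converges to the density of $\mathcal N(0,Q^{-1})$, locally uniformly together with its first derivatives.
It also shows that the density of $\zeta$ stays bounded below on the unit ball.
For bounded $\zeta$ and $\xi$,
\begin{multline}\label{eq:laplace}
\log\frac{\pi_\zeta(\xi)}{\pi_0(\xi)}=-\sigma D_3(\zeta,\xi)-\sigma^2D_4(\zeta,\xi)\\
+\sigma^2\zeta^\top C\xi+\text{const}+\mathcal O(\sigma^3).
\end{multline}
Here the constant does not depend on $\xi$, and $C$ is the mixed derivative in $(y,x)$ of $\log(\alpha_1(g)\alpha_2(z^{-1}g))$ at the origin.

\emph{Step 2: if $\Delta=o(\sigma^2)$ along a sequence, then $D_3=D_4=0$.}
Choose nearly optimal densities $q$ along the sequence.
After passing to a subsequence,
\[
\inf_\mu\|p(\cdot|\exp(\sigma\zeta))-q_\mu\|_{L^1}=o(\sigma^2)
\]
for almost every $\zeta$ in the unit ball.
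Take two such points $\zeta$ and $\zeta'$.
By the triangle inequality, the centered posterior for $\zeta$ is within $o(\sigma^2)$ of a left translate of the centered posterior for $\zeta'$.
Both converge to the same Gaussian at scale $\sigma$, so the translation is by $\exp(\sigma\delta)$ with $\delta\to0$.

On the unit ball, the translated density is $\pi_{\zeta'}(\xi-\delta+\mathcal O(\sigma|\delta|))$.
Its logarithm is
\[
\log\pi_{\zeta'}(\xi)+\xi^\top Q\delta+o(|\delta|).
\]
The densities are bounded below on that ball, so their logarithms also differ by $o(\sigma^2)$ in $L^1$.
Put $P_j=D_j(\zeta,\cdot)-D_j(\zeta',\cdot)$.
By (\ref{eq:laplace}), the polynomial
\[
\sigma P_3(\xi)+\sigma^2P_4(\xi)-\sigma^2(\zeta-\zeta')^\top C\xi+\xi^\top Q\delta+\text{const}
\]
has $L^1$ norm $o(\sigma^2)+o(|\delta|)$ on the ball.
It has degree at most three, so its coefficients obey the same bound.
The $P_j$ have no linear terms.
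The linear coefficients therefore give $\delta=\mathcal O(\sigma^2)$, and the higher ones then give $P_3=P_4=0$.
This holds for almost all pairs $\zeta,\zeta'$.
Since $D_j(0,\cdot)=0$, we conclude that $D_3=D_4=0$.

\emph{Step 3: if $D_3=D_4=0$, then $\mathcal G$ is Hessian.}
We extract a connection from the two-point function
\[
\Phi(\mu,g)\doteq(\varphi_1+\varphi_2)(\mu^{-1}g),
\]
as Eguchi \cite{Eguchi} does for contrast functions, and show that it is flat.
Put $U(u,v)=u\,m(u^{-1}v)$.
By (\ref{eq:D}), there is a smooth function $b$ such that
\begin{multline}\label{eq:jet}
\varphi_1(u^{-1}g)+\varphi_2(v^{-1}g)\\=\Phi(U(u,v),g)+b(u,v)+\varepsilon(u,v,g),
\end{multline}
where $\varepsilon$ is smooth and of order five at $(e,e,e)$.
At $u=v=e$, the derivatives of $U$ are the invertible matrices $Q^{-1}Q_1$ and $Q^{-1}Q_2$.

Apply $\partial_u\partial_v$ to (\ref{eq:jet}) at $u=v=e$.
The left side disappears.
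With $x=\log g$, derivatives taken in $\mu$, and summation over $k$, we obtain constants $\Gamma_{ij}^k$ and $\gamma_{ij}$ such that
\begin{equation}\label{eq:gamma}
\partial_i\partial_j\Phi(e,g)=\Gamma_{ij}^k\,\partial_k\Phi(e,g)+\gamma_{ij}+\mathcal O(|x|^3).
\end{equation}
We also have
\begin{equation}\label{eq:grad}
\partial_k\Phi(e,g)=-(Qx)_k+\mathcal O(|x|^2).
\end{equation}
So the constants in (\ref{eq:gamma}) are unique, and hence symmetric in $i,j$.
Setting $x=0$ gives $\gamma=Q$.

Let $\nabla$ be the left-invariant connection with Christoffel symbols $\Gamma^k_{ij}$ at $e$.
It is torsion-free.
Extend $Q$ to a left-invariant metric, and let $\Phi_g=\Phi(\cdot,g)$.
In a left-invariant frame at $\mu$, the tensor $\nabla d\Phi_g-Q$ is a smooth function of $\mu^{-1}g$.
By (\ref{eq:gamma}), it is of order three at $\mu^{-1}g=e$.
Differentiate it covariantly at $\mu=e$ and antisymmetrize.
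The Ricci identity gives
\begin{multline*}
-d\Phi_g\big(R(X,Y)W\big)\\=(\nabla_XQ)(Y,W)-(\nabla_YQ)(X,W)+\mathcal O(|x|^2),
\end{multline*}
where $R$ is the curvature of $\nabla$.
At $x=0$, this says that $\nabla Q$ is totally symmetric.
By (\ref{eq:grad}), the terms linear in $x$ then give $R=0$.
Hence $L_XY=\nabla_XY$ and $Q$ satisfy (\ref{eq:alg}).
Together with Step~2, this proves a).

\emph{Step 4: upper bounds.}
For b), let $\varphi_1=\frac t2|\log g|^2$ and $\varphi_2=\frac s2|\log g|^2$ near $e$, for some inner product and some $t,s>0$.
Write $m(z)=\exp y_1$ and $z^{-1}m(z)=\exp y_2$.
Minimality gives $ty_1+sy_2=\mathcal O(|y|^2)$.
By the Baker--Campbell--Hausdorff formula, $D_3$ is the part of
\[
\tfrac12\big\langle x,[ty_1+sy_2,x]\big\rangle
\]
that is linear in $y$.
So $D_3=0$.

For $|\zeta|,|\xi|\le\sigma^{-1/4}$, the ratio $\pi_\zeta(\xi)/\pi_0(\xi)$ is therefore $1+\mathcal O(\sigma^2(1+|\zeta|+|\xi|)^4)$, up to a factor independent of $\xi$.
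The excluded regions have probability $o(\sigma^2)$, because $z$ and the centered posteriors have Gaussian tail bounds at scale $\sigma$.
After normalization, the centered posteriors for $\zeta$ and for $0$ differ by $\mathcal O(\sigma^2(1+|\zeta|)^4)$ in $L^1$.
Take $q=p(\cdot|e)$ and average over $\zeta$.

For c), identify a neighborhood of $e$ with one in the universal cover, which is a Hessian group.
Take $\varphi_1(g)=\varphi_2(g)=B(o,\bar g)$ there, and let the $\alpha_i$ have small support and equal $1$ near $e$.
By (\ref{eq:id1}), the centered posteriors for all $z$ near $e$ are proportional to one another on a fixed neighborhood of $e$.
Their mass outside that neighborhood is $\mathcal O(\exp(-c/\sigma^2))$, and so is the probability of the remaining $z$.
\end{proof}
\end{theorem}

\noindent\textit{Remark}: This answers the question raised by the corrected covariance of \cite{YC24}.
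On $SO(3)$, $SE(3)$ and $SE_2(3)$, any approximation of the posterior of (\ref{eq:profiles}) with mean $L^1$ error $o(\sigma^2)$ must let its shape depend on the measurement.
No choice of profiles, coordinates or definition of the mean avoids this.

\section{Examples}\label{sec:examples}

\subsection{Planar Motions}

The universal cover of $SE(2)$ acts simply transitively on $\R^2\times\R$ by
\[
(\vartheta,v)\cdot(x,y)=(R_\vartheta x+v,\ y+\vartheta),
\]
and is Hessian with $\psi=(|x|^2+y^2)/2$.
The group $SE(2)$ itself is not simply connected.
It therefore has no exact Kalman filter, although Theorem~\ref{thm:gap}c) applies to it.
For $SE(3)$ the obstruction is local and has order $\sigma^2$.

\subsection{Block Triangular Groups}

The following domains are of the kind studied in \cite{Ishi}, and we verify the required properties directly.
Fix $n_1,n_2,n_3\ge0$ with sum $n$.
Let $G$ consist of the matrices
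\[
g=\begin{pmatrix}P&0\\ J&\mathbb I_{n_3}\end{pmatrix},
\]
where $J$ is arbitrary, and $P$ is lower triangular of size $n_1+n_2$ with positive diagonal and leading block $\mathbb I_{n_1}$.
Let $\Omega$ consist of the pairs $(M,Y)$, where $M$ is positive definite with leading block $\mathbb I_{n_1}$ and $Y$ has the size of $J$.
Define
\begin{align*}
g\cdot(M,Y)&=\big(PMP^\top,\ (Y+JM)P^\top\big),\\
\psi(M,Y)&=\tr(YM^{-1}Y^\top)-\log\det M.
\end{align*}
The action is affine, and it is simply transitive by the Cholesky factorization.
It changes $\psi$ by the affine function
\[
2\tr(JY^\top)+\tr(JMJ^\top)-2\log\det P.
\]
At $o=(\mathbb I,0)$, the Hessian of $\psi$ is the form $\tr(\dot M^2)+2\tr(\dot Y\dot Y^\top)$.
It is positive definite there, and hence everywhere.
So $G$ is Hessian, and a direct calculation gives
\begin{equation}\label{eq:Bmatrix}
B(\bar g,o)=\|g\|_F^2-2\log\det g-n.
\end{equation}
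The filter (\ref{eq:filter}) averages the entries of $\mu\mu^\top$ and $zz^\top$ outside the last diagonal block, and then factors the result.

The case $(n_1,n_2,n_3)=(0,n,0)$ gives a filter of the Wishart--beta type \cite{Uhlig,WC14}.
The case $(1,1,0)$ is the group of translations and scalings of the line.
The case $(1,2,0)$ is, after reversing the coordinates, the group of camera calibration matrices.

\subsection{A Unimodular Group with No Flat Metric}

The case $(1,1,1)$ is the four-dimensional group
\[
g=\begin{pmatrix}1&0&0\\a&\omega&0\\c&b&1\end{pmatrix},\qquad\omega>0.
\]
Left and right multiplication by an element with middle entry $\omega_0$ both have Jacobian $\omega_0^2$.
The group is therefore unimodular, with Haar measure $\omega^{-2}\,da\,db\,dc\,d\omega$.

By (\ref{eq:Bmatrix}), the measurement noise $\rho^s$ has independent entries.
The entries $a,b,c$ have law $\mathcal N(0,1/(2s))$, and $\omega^2$ is gamma with shape $s-\frac12$ and rate $s$.
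Since $B(o,\bar g)=B(g^{-1}\cdot o,o)$ and inversion preserves Haar measure, $p^t$ is the law of the inverse of an element with density $\rho^t$.
We may thus take $t_0=\frac12$.
The filter runs in the coordinates
\begin{equation}
\bar g=(a,\ a^2+\omega^2,\ c,\ ac+b\omega).
\end{equation}
Given all the measurements so far, $g_k^{-1}\mu_k$ has density $\rho^{t+s}$.

The derived algebra of this group is the Heisenberg algebra.
A group with a flat left-invariant Riemannian metric has an abelian derived algebra \cite{Milnor}, so this group has no such metric.
By Corollary~\ref{cor:gauss}, it has no exact Kalman filter when the process noise comes from (\ref{eq:sde}).
The existence of an exact filter on a unimodular group can therefore depend on allowing non-Brownian noise.

\section{Conclusions \& Future Work}\label{sec:concl}

For the priors and complete sensors of Definition~\ref{def:prior}, a filter with a data-independent error law exists precisely on the Hessian groups.
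On these groups, with matched noises, fusion is an average in one affine coordinate, and the process noise comes from an average in the dual coordinate.
When the Lie algebra is not Hessian, fusing smooth concentrated distributions changes the shape of the posterior at order $\sigma^2$ at least.

We have not classified exact filters that carry additional shape parameters depending on the data.
Nor have we treated incomplete sensors that determine the state only over several steps, beyond the conditions that Theorem~\ref{thm:structure} imposes at each step.
Both are natural next questions.

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:B}}

\begin{proof}
The divergence $B$ is unchanged when an affine function is added to $\psi$, and it is compatible with affine changes of variable.
This gives its invariance.
Differentiating $\psi(\mu\cdot x)-\psi(x)$ shows that $A_\mu^\top\nabla\psi(\mu\cdot x)-\nabla\psi(x)$ is constant in $x$, where $A_\mu$ is the linear part of $\mu$.
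This proves a).

We next bound $B$ from below by a self-concordance argument in the manner of \cite{NN}.
The third derivative of $\psi$ is invariant, so by transitivity there is $\gamma>0$ with
\[
|D^3\psi(x)[v,v,v]|\le2\gamma|v|_x^3\quad\text{for all }x,v.
\]
For $x\ne y$, let $f(\tau)=\psi(x+\tau(y-x))$ on $[0,1]$.
Let $l$ be arc length along this segment, so that $dl=\sqrt{f''}\,d\tau$, and put $R=\tau\sqrt{f''}$.
Then
\[
B(x,y)=\int_0^1\tau f''\,d\tau=\int R\,dl,
\]
and
\[
\frac{dR}{dl}=1+\frac{\tau f'''}{2f''}\ge1-\gamma R.
\]
Since $R$ starts at $0$, we get $R\ge(1-\exp(-\gamma l))/\gamma$.
The segment has length at least $d=d(x,y)$, so
\begin{equation}\label{eq:growth}
B(x,y)\ge\frac{\gamma d-1+\exp(-\gamma d)}{\gamma^2}.
\end{equation}

The map $\nabla\psi$ is injective on the convex set $\Omega$ and has invertible derivative.
It is thus a diffeomorphism onto an open set.
We claim that $\theta$ lies in this set if and only if $\psi(x)-\theta\cdot x\to\infty$ as $x$ leaves the compact subsets of $\Omega$.
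If $\theta=\nabla\psi(y)$, this follows from (\ref{eq:growth}) and the completeness of $d$.
Conversely, a function with this property has a minimum, at which $\nabla\psi=\theta$.
The property is preserved by convex combinations of $\theta$, which proves b).

The Haar measure of a ball in a left-invariant Riemannian metric grows at most exponentially with the radius.
By (\ref{eq:growth}), both functions in (\ref{eq:dens}) are therefore integrable for all large $t$.
They are smooth and positive, with a unique maximum at $e$, so they define priors.
Outside any neighborhood of $e$, (\ref{eq:growth}) bounds $B$ below by some $\epsilon>0$, and the unnormalized mass there is $\mathcal O(\exp(-t\epsilon))$.
The total mass is at least a constant times $\exp(-t\epsilon/2)$, since $B<\epsilon/2$ near $e$.
This proves c).
\end{proof}

\end{document}
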